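\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ep}{\varepsilon}
\newcommand{\sm}{\mathsf m}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}

\title{Thresholds for the Number of Components in Gaussian Factor Analysis
with Unknown Sparse Error Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence statements for the number of components usually assume that the
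errors are uncorrelated or that the components dominate the error covariance.
We determine how weak a component may be when neither assumption holds. We
observe $n$ Gaussian samples of $p$ variables. There is a bounded number of
components with delocalized loadings, and the error variances are bounded above
and below. The error correlation matrix $\Psi$ is unknown. It has at most
$s\le p^{1-\delta}$ nonzero entries per row, in unknown positions, and norm at
most $\kappa\le s$. The bounds $s$ and $\kappa$ are known, and
$p/\kappa\lesssim n\le p^{O(1)}$. We construct a polynomial-time lower
confidence bound whose coverage tends to one whatever the strengths of the
components. If $s=o(\sqrt{\kappa p})$, it counts every component of strength
above $\|\Psi\|_F/\sqrt n+\ep\sqrt{\kappa p/n}$, for any fixed $\ep>0$. When
$\|\Psi\|_F^2\asymp\kappa p$, the first term cannot be lowered even if $\Psi$
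is known. In this range the exact minimax threshold is therefore
$\sqrt{\kappa p/n}$, which becomes $\sqrt{sp/n}$ under sparsity alone. For all
$2\le\kappa\le s\le p^{1-\delta}$, we show that the threshold has order
\[
\sqrt{\frac{\kappa p}{n}}
+\min\Big\{\kappa,\ \frac{s}{\sqrt{n\log(2+s/\sqrt{\kappa p})}}\Big\}.
\]
The second term arises because sparse correlations can conceal a component.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Every factor analysis (FA) starts from a choice of the number of components.
Jha and Barnett (2022) \cite{JB} argued that this choice should come with a
confidence statement. They proposed subsampling intervals for a model with
strong components and independent Gaussian errors. Their data example shows how
large the uncertainty can be: on genotypes from a single chromosome, four
estimators return 13, 120, 178 and 212 components.

The same example points to a difficulty outside their model. Nearby markers are
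correlated for reasons unrelated to population structure. So are firms in one
industry, or survey items with similar wording. In each case an error is
correlated with a limited number of other errors, and the analyst may not know
which. Such correlations create large eigenvalues of their own, and they can
mask real components.

For uncorrelated errors of unit variance, a component can be detected once its
strength exceeds $\sqrt{p/n}$, and not below that level \cite{BBP,OMH}. This
paper finds what replaces $\sqrt{p/n}$ when the error correlations are sparse
and unknown.

\subsection{Existing methods for estimating the number of components}
There are three main ways of handling correlated errors. The first looks for
eigenvalues that stand out from the noise spectrum. The theory of approximate
factor models lets the components diverge relative to the error covariance
\cite{CR,BN02,BN23}. Random matrix methods count outliers beyond the spectral
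edge \cite{On10,DO,DHX}. Neither is designed for components much weaker than
the largest eigenvalue of the error covariance.

The second separates the covariance into a low-rank and a sparse part. Fan,
Liao, and Mincheva (2013) \cite{FLM} do so for pervasive components. Agarwal,
Negahban, and Wainwright (2012) \cite{ANW} bound the Frobenius error of a
convex program, and Farn\`e and Montanari (2020) \cite{FM} give sufficient
conditions for recovering the rank. We are not aware of a sharp constant, or of
a matching lower bound, for the strength needed to recover the rank in this
model.

The third takes the error covariance as known. Leeb and Romanov (2021)
\cite{LR} analyze whitening. Zhang and Mondelli (2024) \cite{ZM} find the
recovery threshold for random loadings with independent coordinates. Here the
error covariance is unknown and the loadings may be aligned with it in the
least favorable way.

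\subsection{Other related works}
\begin{enumerate}
\item Ke, Ma, and Lin \cite{KML} give intervals for the number of components
when the error covariance is diagonal. Jha (2026) \cite{Jha} treats
heavy-tailed errors with independent columns. Farn\`e (2026) \cite{Farne}
studies confidence statements when the admissible links between errors are
declared in advance.
\item The scale $\|\Psi\|_F/\sqrt n$ appears in the consistency conditions of
Yata and Aoshima \cite{YA}. We use Gaussian comparison as in \cite{RWY,Han},
and the second moment method as in \cite{PWBM}. Our pilot estimator is a
variant of the alternating scheme of \cite{NNSAJ}.
\item Characteristic functions are used in \cite{JC,KG} to separate a common
shift from sparse effects in a Gaussian sequence. A logarithmic gain of the
same kind as ours occurs in \cite{KG}. Moment-matching priors go back at least
to \cite{LNS}.
\end{enumerate}

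\subsection{Overview}
Let the $n\times p$ data matrix be
\begin{equation}\label{model}
X=(Z\Lambda^\top+E)D .
\end{equation}
The $n\times r$ score matrix $Z$ has independent standard normal entries, and
$\Lambda$ is a $p\times r$ loading matrix of rank $r$. The rows of $E$ are
independent $N(0,\Psi)$ vectors, independent of $Z$. The matrix $\Psi$ is a
correlation matrix and $D$ is diagonal. All of $r,\Lambda,\Psi,D$ are unknown.
The \emph{strengths} $\theta_1\ge\dots\ge\theta_r$ are the eigenvalues of
$\Lambda^\top\Lambda$, and $r(\theta)=\#\{k:\theta_k\ge\theta\}$.

Arbitrarily weak components can never be excluded. We therefore call a sequence
$\theta=\theta(p)$ \emph{attainable} over a class of models if some statistic
$\hat r$ satisfies
\begin{equation}\label{sandwich}
\PP\{r(\theta)\le\hat r\le r\}\to1\quad\text{uniformly over the class.}
\end{equation}
Such an $\hat r$ is a lower confidence bound for $r$ and an upper confidence
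bound for $r(\theta)$. If all strengths are at least $\theta$, the single point
$\hat r$ is a confidence set for $r$.

Three ideas determine which $\theta$ are attainable. Write $S=X^\top X/n$ and
$\gamma=p/n$, and suppose for now that $D=I$.

First, we subtract an inflated copy of $\Psi$ from $S$. If there are no
components, the eigenvalues of $S-(1+\gamma/\zeta)\Psi$ are essentially at most
$\zeta+\gamma$. If $\zeta>\|\Psi\|_F/\sqrt n$, every component stronger than
$\zeta$ adds one eigenvalue above this level, whatever its direction.

Second, $\Psi$ must be estimated without absorbing weak components. If
$Y\sim N(a,1)$, then $e^{t^2/2}\sin(tY)/t$ has mean $\sin(ta)/t$. This mean is
close to $a$ when $a$ is small, and it never exceeds $1/t$ in absolute value.
Applied to the entries of $\sqrt nS$, the transform keeps the many small
contributions of a weak component and suppresses error correlations of every
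size.

Third, sparse correlations can cancel the low moments of those small
contributions. This conceals the component and gives a matching lower bound.
The entries of $S$ are dependent, so the proof needs a comparison between the
covariance model and a model with independent Gaussian entries.

\emph{Organization of the paper.} Section 2 gives the assumptions and the
algorithms. Section 3 gives, under those assumptions, i) the exact threshold
when $s=o(\sqrt{\kappa p})$, ii) the order of the threshold for general $s$,
and iii) the comparison inequality behind the lower bound. Section 4 discusses
what remains open. The proofs are in the Appendix.

\section{Methods}

\subsection{Notations and Preliminaries}
We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and
$\|\cdot\|_{2,\infty}$ for the operator norm, the Frobenius norm, the largest
absolute entry and the largest Euclidean row norm. The entrywise product is
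$\circ$, and scalar functions act on matrices entrywise. The \emph{leverage} of
a subspace is the largest diagonal entry of its orthogonal projector.

Fix $\delta\in(0,1/2]$ and let $p\to\infty$. Given integers
$1\le\kappa\le s\le p^{1-\delta}$, let $\mathcal P(s,\kappa)$ be the class of
models (\ref{model}) that satisfy the following.
\begin{enumerate}[label=A.\arabic*]
\item\label{a1} (\emph{Sizes}) We have $\delta p/\kappa\le n\le p^{1/\delta}$,
$0\le r\le1/\delta$, and $\delta\le D_{jj}\le1/\delta$ for all $j$.
\item\label{a2} (\emph{Sparse errors}) The correlation matrix $\Psi$, which may
be singular, has at most $s$ nonzero entries in each row, and
$\|\Psi\|\le\kappa$.
\item\label{a3} (\emph{Delocalized loadings}) The column space of $\Lambda$ has
leverage at most $(\log p)^2/p$.
\end{enumerate}
There is no upper or lower bound on the strengths. Some condition like
\ref{a3} is needed, since a component that loads on at most $s$ variables has
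a sparse covariance itself. Sparsity implies $\|\Psi\|\le s$, so the choice
$\kappa=s$ imposes sparsity alone. Put
\[
u=\sqrt{\frac{\kappa p}{n}},\qquad
\rho=\frac{s}{\sqrt{\kappa p}},\qquad
\omega=\Big(\frac{s+\sqrt{\kappa p}}{p}\Big)^{1/2},\qquad
\theta_*=u+\min\Big\{\kappa,\frac{u\rho}{\sqrt{\log(2+\rho)}}\Big\}.
\]
Then $\|\Psi\|_F/\sqrt n\le u$, $\gamma=O(u)$, $u=O(\kappa)$ and
$\omega\le2p^{-\delta/4}$.

Constants may depend on $\delta$ and on other fixed parameters. All bounds are
uniform over $\mathcal P(s,\kappa)$. An event holds \emph{with overwhelming
probability} (w.o.p.) if its complement has probability smaller than every
fixed power of $1/p$. We write $x\prec y$ if $|x|\le(\log p)^Cy$ w.o.p.\ for
some constant $C$.

The first lemma splits $S$ exactly into a low-rank part and pure noise.

\begin{lemma}\label{split}
We have $S=D(BB^\top+W)D$, where $B$ is $p\times r$ and $nW$ is an independent
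Wishart matrix with $n-r$ degrees of freedom and scale $\Psi$. W.o.p., the
$k$th eigenvalue of $B^\top B$ is $(1+o(1))(\theta_k+\gamma)$ for each
$k\le r$. The column space of $DB$ has leverage $\prec1/p$.
\end{lemma}

\subsection{Pilot estimator}
Strong components have to be removed before the sine transform is applied. The
following algorithm estimates $L=DBB^\top D$ entrywise. Let $\clip_h$ denote
truncation to $[-h,h]$.

\begin{algo}[Pilot estimator]\label{alg1}\leavevmode
\begin{enumerate}
\item Set $\hat L=0$. Let $h$ be the smallest number of the form
$2^k\log p/\sqrt n$, $k=0,1,\dots$, that is at least $\max_jS_{jj}$.
\item Compute the spectral decomposition of $\hat L+\clip_{2h}(S-\hat L)$.
Replace $\hat L$ by the part with eigenvalues greater than $hp\omega$.
\item If $h=\log p/\sqrt n$, return $\hat L$. Otherwise halve $h$ and go to
Step 2.
\end{enumerate}
\end{algo}

\begin{lemma}\label{pilot}
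W.o.p.\ $\hat L$ has rank at most $r$, and
$\|\hat L-L\|_{\max}\prec\omega/\sqrt n$. This lemma and Lemma \ref{split}
remain true when $n$ is replaced by any sample size between
$\lfloor n/\log p\rfloor$ and $n$.
\end{lemma}

\subsection{Counting algorithm}
\begin{algo}[Confidence bound]\label{alg2}
The inputs are $X$, $s$, $\kappa$ and a fixed $\ep\in(0,1)$.
\begin{enumerate}
\item Run Algorithm \ref{alg1} on a subsample of
$n_0=\lfloor n/\log p\rfloor$ rows. Let $R_0$ be the subsample covariance minus
its pilot, and let $\hat D^2=\diag(R_0)$. (Return 0 if this is not positive.)
Let $\hat F$ be the Frobenius norm of $\hat D^{-1}R_0\hat D^{-1}$ after
deleting the entries of magnitude below $\log p/\sqrt{n_0}$.
\item Multiply the remaining rows by $\hat D^{-1}$. From now on $n$, $\gamma$,
$u$ and $S$ refer to these rows. Compute their pilot $\hat L$ and put
$R=S-\hat L$.
\item With $t^2=\log(1+\rho)+(\log p)^{-2}$, compute
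\[
\hat\Psi=R-\frac{e^{t^2/2}}{t\sqrt n}\,\sin(t\sqrt n\,R).
\]
\item Put $\zeta=\hat F/\sqrt n+\ep u/2$. Return the number $\hat r$ of
eigenvalues of $S-(1+\gamma/\zeta)\hat\Psi$ that exceed
$\zeta+\gamma+\ep^3u/100$.
\end{enumerate}
\end{algo}

If $\hat\Psi=I$, Step 4 compares the eigenvalues of $S$ with
$(1+\zeta)(1+\gamma/\zeta)$ plus a small margin. This is the classical location
of the outlier produced by a component of strength $\zeta$.

\section{Theoretical results}
We first describe the effect of Step 1.

\begin{lemma}\label{stand}
The matrix $Q=D\hat D^{-1}$ satisfies $\|Q-I\|\prec n^{-1/2}$, and w.o.p.\
$\hat F=\|\Psi\|_F+o(\sqrt{\kappa p})$.
\end{lemma}

In analyzing Steps 2--4 we condition on a subsample for which these bounds
hold. We write $B,W,\Psi$ for $QB$, $QWQ$, $Q\Psi Q$, so that
\begin{equation}\label{conv}
S=BB^\top+W,\qquad \max_j|\Psi_{jj}-1|\prec n^{-1/2},\qquad
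\|\Psi\|\le(1+o(1))\kappa .
\end{equation}
This leaves the support of $\Psi$ unchanged. It changes $n$, $u$,
$\|\Psi\|_F$ and the eigenvalues of $B^\top B$ by factors $1+o(1)$.

\subsection{Removing the error correlations}
The next two propositions justify Steps 3 and 4.

\begin{proposition}\label{sine}
W.o.p., $\|\hat\Psi-\Psi\|\le Cu\,(\rho/t+te^{t^2/2})$. The right side is
$o(u)$ if $\rho\to0$, and it is always
$O\big(u+u\rho/\sqrt{\log(2+\rho)}\big)$.
\end{proposition}

\begin{proposition}\label{edge}
Fix $\ep,\eta\in(0,1)$. Let $f=\|\Psi\|_F/\sqrt n$, and let $\zeta$ be
deterministic with $f+\ep u/3\le\zeta\le2u$. Put
\[
A=(\zeta+\gamma+\eta u)I+(1+\gamma/\zeta)\Psi .
\]
\begin{enumerate}[label=(\roman*)]
\item W.o.p., $A-W\succeq(\eta u/2)I$.
\item If $V$ is deterministic with at most $1/\delta$ orthonormal columns, then
with probability tending to one,
\[
V^\top(A-W)^{-1}V\succeq(\zeta+\gamma+12\eta u/\ep^2)^{-1}I .
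\]
\end{enumerate}
\end{proposition}

\subsection{The exact threshold}
\begin{theorem}[Coverage and power]\label{upper}
Assume \ref{a1}--\ref{a3} and $s=o(\sqrt{\kappa p})$. The output of Algorithm
\ref{alg2} satisfies $\hat r\le r$ w.o.p. Moreover, uniformly over
$\mathcal P(s,\kappa)$,
\[
\PP\Big\{\hat r\ge r\Big(\frac{\|\Psi\|_F}{\sqrt n}+\ep u\Big)\Big\}\to1 .
\]
\end{theorem}

\begin{theorem}[Converse for a given $\Psi$]\label{lower}
Assume \ref{a1} and fix $\ep\in(0,1)$. Let $D=I$, and let $\Psi$ be a known
matrix satisfying \ref{a2} and $\|\Psi\|_F^2\ge\ep\kappa p$. Suppose a test
rejects with probability at most $\alpha$ when $r=0$. Then there is a
one-component model satisfying \ref{a3}, with
$\theta_1=(1-\ep)\|\Psi\|_F/\sqrt n$, under which it rejects with probability
at most $\ep^{-1/4}\alpha^{1/2}+o(1)$.
\end{theorem}

\begin{corollary}\label{exact}
If $s=o(\sqrt{\kappa p})$, then for every fixed $\ep\in(0,1)$ the strength
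$(1+\ep)\sqrt{\kappa p/n}$ is attainable over $\mathcal P(s,\kappa)$, and
$(1-\ep)\sqrt{\kappa p/n}$ is not. In particular, for every
$s\le p^{1-\delta}$ the exact threshold over $\mathcal P(s,s)$ is
$\sqrt{sp/n}$.
\end{corollary}

\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
We have $\|\Psi\|_F/\sqrt n=\sqrt{\bar\ell\,p/n}$, where $\bar\ell$ is the
average of $\sum_k\Psi_{jk}^2$ over $j$. If $\kappa$ is bounded and
$s=o(\sqrt p)$, the two theorems match at every $\Psi$ in the class. Dependence
then multiplies the classical threshold by exactly $\sqrt{\bar\ell}$, and not
knowing $\Psi$ costs nothing further. If $p=o(\kappa n)$, the threshold is
$o(\kappa)$, so components far below the largest error eigenvalue can be
counted.
\end{remark}

\subsection{The threshold for general sparsity}
Once $s$ is much larger than $\sqrt{\kappa p}$, not knowing $\Psi$ can be
costly.

\begin{theorem}\label{rate}
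There are constants $0<c<C$, depending only on $\delta$, such that for all
$2\le\kappa\le s\le p^{1-\delta}$ the strength $C\theta_*$ is attainable over
$\mathcal P(s,\kappa)$ in polynomial time, while $c\theta_*$ is not attainable
by any method.
\end{theorem}

\begin{remark}
Take $n=p$ and $\kappa\asymp p^{1/4}$. The threshold has order $p^{1/8}$ for
$s\le p^{5/8}$. It has order $s/\sqrt{p\log p}$ for $s\asymp p^\beta$ with
$5/8<\beta\le3/4$. For $3/4<\beta<1$ it has order $p^{1/4}$, and sparsity no
longer improves on the order achieved by thresholding eigenvalues. In general,
if $\kappa\ge2$ and $p=o(\kappa n)$, the order $\sqrt{\kappa p/n}$ is
attainable if and only if $s=O(\sqrt{\kappa p})$.
\end{remark}

The lower bound rests on the following inequality. Identify a symmetric
$q\times q$ matrix $x$ with zero diagonal with its entries above the diagonal,
and write $\langle x,x'\rangle=\sum_{j<k}x_{jk}x'_{jk}$. For a compactly
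supported finite signed measure $\sm$ and $y>0$, put
\[
\|\sm\|_y^2=\iint e^{y\langle x,x'\rangle}\,\sm(dx)\,\sm(dx').
\]
This is the second moment that arises when the entries of $x$ are observed in
independent Gaussian noise of variance $1/y$.

\begin{lemma}\label{compare}
Let $\Sigma\succeq I/2$, and let $P_x$ be the law of $n$ independent
$N(0,\Sigma+x/\sqrt n)$ vectors. Let $\sm$ be supported on
$\{\langle x,x\rangle\le n/400\}$. For every test $0\le\phi\le1$,
\[
\Big(\int (P_x\phi)\,\sm(dx)\Big)^2\le\E\|\sm\|_{4\xi}^2,
\qquad\text{where } n\xi\sim\chi^2_n .
\]
\end{lemma}

No relation between $n$ and $q$ is required. The inequality can also be read
from the Faraut--Kor\'anyi expansion of a determinant \cite{FK}. We give a
direct proof.

\section{Discussion}
Under \ref{a1}--\ref{a3}, the threshold for counting components is now known
exactly when $s=o(\sqrt{\kappa p})$, and up to constants otherwise. We have not
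found the constant in the second case. Theorems \ref{upper} and \ref{lower}
also do not match at an individual $\Psi$ with $\|\Psi\|_F^2=o(\kappa p)$.

The coverage guarantee is uniform but asymptotic, and the procedure needs
bounds on $s$ and $\kappa$. The proofs use Gaussian errors and independent
rows. The tuning constants were chosen for the proofs, and we make no claim
about performance at moderate sample sizes.

\appendix
\section{Proofs for the pilot estimator}

\begin{proof}[Proof of Lemma \ref{split}]
Let $O=Z(Z^\top Z)^{-1/2}$ and $H=E^\top O$. The decomposition holds with
\[
B=\Lambda(Z^\top Z/n)^{1/2}+H/\sqrt n,\qquad W=E^\top(I-OO^\top)E/n .
\]
By rotation invariance, $Z$, $H$ and $W$ are independent, the columns of $H$
are independent $N(0,\Psi)$, and $nW$ has the stated law. Gaussian tail bounds
give
\[
\|Z^\top Z/n-I\|\prec n^{-1/2},\qquad \|H^\top H-pI\|\prec\sqrt{\kappa p},
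\qquad \|H\|_{2,\infty}\prec1 .
\]
The projection of $H$ on the column space of $\Lambda$ has norm
$\prec\sqrt\kappa$. Since $\kappa\le p^{1-\delta}$, w.o.p.\ and uniformly in
$x$,
\[
\|Bx\|^2=(1+o(1))\big(\|\Lambda(Z^\top Z/n)^{1/2}x\|^2+\gamma\|x\|^2\big).
\]
This gives the eigenvalues. With \ref{a3} it also gives
$\|Bx\|_\infty\prec p^{-1/2}\|Bx\|$ for all $x$. The same holds for $DB$, which
is the leverage bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pilot}]
Let $N=D(W-\E W)D$. Let $U$ be an orthonormal basis for the column space of
$L$, and $P=UU^\top$. The covariance bound of Koltchinskii and Lounici
\cite{KL} gives, with probability at least $1-e^{-p/\kappa}$,
\begin{equation}\label{kl}
\|W-\E W\|\le C(\sqrt{\kappa\gamma}+\gamma).
\end{equation}
For the sample sizes allowed in the lemma, $\gamma\prec\kappa$. Since $U$ is
independent of $W$, (\ref{kl}) and Bernstein's inequality give w.o.p.
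\begin{equation}\label{noise}
\|N\|_{\max}\le\frac{(\log p)^{2/3}}{\sqrt n},\qquad
\|N\|\prec\sqrt{\frac{\kappa p}{n}},\qquad
\|NU\|_{2,\infty}\prec\sqrt{\frac\kappa n}.
\end{equation}
The rest of the proof is deterministic, given these bounds and the leverage
bound.

Suppose $\|\hat L-L\|_{\max}\le h$ on entering Step 2. This holds at the start,
because $0\preceq L\preceq S$. Write $\hat L+\clip_{2h}(S-\hat L)=L+H$. Then
$\|H\|_{\max}\le3h$. No clipping occurs off the support of $\Psi$, so $H=N$
there. Thus $H-N$ is symmetric with at most $s$ nonzero entries per row, each
at most $4h$ in magnitude. Hence
\[
\|H\|\prec hp\omega^2,\qquad \|HU\|_{2,\infty}\prec h\sqrt p\,\omega^2,
\qquad \|H\|_{2,\infty}\le3h\sqrt p .
\]
Put $\lambda=hp\omega$, so that $\|H\|\le\lambda/2$ for large $p$. Let the new
estimate be $\hat U\hat\Theta\hat U^\top$, and put $\hat P=\hat U\hat U^\top$
and $\Delta=L-\hat U\hat\Theta\hat U^\top$. By Weyl's inequality, the new
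estimate has rank at most $r$ and $\|\Delta\|\le2\lambda$.

From $\hat U=(L+H)\hat U\hat\Theta^{-1}$ we get
$\|(I-P)\hat U\|\le\|H\|/\lambda\prec\omega$. Therefore
\[
\|H\hat U\|_{2,\infty}\le\|HU\|_{2,\infty}+\|H\|_{2,\infty}\|(I-P)\hat U\|
\prec\lambda/\sqrt p .
\]
The matrix $L\hat U\hat\Theta^{-1}$ has norm at most 2 and its columns lie in
the range of $P$. The same identity thus gives
$\|\hat U\|_{2,\infty}\prec p^{-1/2}$. Next,
$\Delta=P\Delta(I-\hat P)-H\hat P$, so
$\|\Delta\|_{2,\infty}\prec\lambda/\sqrt p$. Finally,
$(I-\hat P)\Delta(I-P)=0$, which means
\[
\Delta=\hat P\Delta+\Delta P-\hat P\Delta P .
\]
As $\Delta$ is symmetric, each entry of each term is $\prec\lambda/p=h\omega$.
For large $p$ the sum is at most $h/2$, so the induction continues. The last
step gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stand}]
By Lemma \ref{pilot} and (\ref{noise}), w.o.p.\
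$\|R_0-D\Psi D\|_{\max}\le C(\log p)^{2/3}/\sqrt{n_0}$. This gives the bound on
$Q$, and a bound of the same order on
$\|\hat D^{-1}R_0\hat D^{-1}-\Psi\|_{\max}$. The thresholded matrix therefore
vanishes off the support of $\Psi$, and its entrywise error is at most
$2\log p/\sqrt{n_0}$. Its Frobenius error is
$\prec\sqrt{ps/n}=O(\sqrt{\kappa s})$, which is smaller than $\sqrt{\kappa p}$
by a power of $p$.
\end{proof}

\section{Proofs of the upper bounds}
We use two published inequalities. The first is due to Maurey and Pisier
\cite{Pisier}. If $G,G'$ are independent standard Gaussian vectors, $F$ is a
smooth map into a finite-dimensional normed space, and $k\ge1$, then
\begin{equation}\label{mp}
\E\|F(G)-\E F(G)\|^k\le(\pi/2)^k\,\E\|\nabla F(G)G'\|^k .
\end{equation}
The second is due to Bandeira, Boedihardjo, and van Handel \cite{BBvH}. Let
$\Xi$ be a centered Gaussian $p\times p$ matrix. Put
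$\sigma^2=\|\E\Xi\Xi^\top\|+\|\E\Xi^\top\Xi\|$, and let $v^2$ be the norm of
the covariance matrix of its entries. Then
\begin{equation}\label{bbvh}
\E\|\Xi\|\le C\big(\sigma+v(\log p)^{3/2}\big).
\end{equation}
By Gaussian concentration, the same bound holds for $(\E\|\Xi\|^k)^{1/k}$ when
$k\le(\log p)^3$.

In this appendix we use the convention (\ref{conv}). We put $m=n-r$ and write
$W=E^\top E/n$, where now $E=G\Psi^{1/2}$ and $G$ is an $m\times p$ standard
Gaussian matrix.

\begin{proof}[Proof of Proposition \ref{sine}]
Put $Y=\sqrt nW$, $\Delta=\sqrt n(L-\hat L)$, $c=e^{t^2/2}$ and
$\varphi(y)=y-c\sin(ty)/t$. Then $\sqrt n\hat\Psi=\varphi(Y+\Delta)$, and
$1/\log p\le t\le\sqrt{\log p}$. We must show that
\[
\|\varphi(Y+\Delta)-\sqrt n\Psi\|\le C\big(s/t+ct\sqrt{\kappa p}\big).
\]

\emph{Bias.} For real $z$,
\[
\E e^{izE_{1j}E_{1k}}
=\big\{1-2iz\Psi_{jk}+z^2(\Psi_{jj}\Psi_{kk}-\Psi_{jk}^2)\big\}^{-1/2}.
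\]
Its modulus is at most $(1+2z^2\Psi_{jj}\Psi_{kk})^{-1/4}$. Take $z=t/\sqrt n$
and raise to the power $m$. We get $c|\E e^{itY_{jk}}|\le2$ for all $j,k$. If
$\Psi_{jk}=0$, then $\E e^{itY_{jk}}$ is real and
$c\,\E e^{itY_{jk}}-1\prec n^{-1/2}$. Let $J$ be the matrix of ones. Bounding
norms by row sums,
\begin{equation}\label{bias}
\|\E\varphi(Y)-\sqrt n\Psi\|\le\frac{2s}{t}+\frac{C\kappa}{\sqrt n},\qquad
\|c\,\E e^{itY}-J\|\prec s+\frac p{\sqrt n}\prec s+\sqrt{\kappa p}.
\end{equation}

\emph{Fluctuation.} Let $g(y)$ be any of $\varphi(y)$, $c\cos ty$, $c\sin ty$.
In each case $|g'(y)|\le ct(1+|y|)$ and $\|g'\|_\infty\le2ct\log p$. We claim
that w.o.p.
\begin{equation}\label{fluct}
\|g(Y)-\E g(Y)\|\le Cct\sqrt{\kappa p}.
\end{equation}
The derivative of $g(Y)$ in the direction $G'$ is $\Xi+\Xi^\top$, where
\[
\Xi=M\circ(E^\top G'\Psi^{1/2})/\sqrt n,\qquad M=g'(Y).
\]
Given $G$, the matrix $\Xi$ is Gaussian with
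$\operatorname{Cov}(\Xi_{jk},\Xi_{j'k'})=M_{jk}M_{j'k'}W_{jj'}\Psi_{kk'}$. Its
two variance matrices are
\[
W\circ\big(M\diag(\Psi)M\big)\qquad\text{and}\qquad
\Psi\circ\big(M\diag(W)M\big).
\]
Schur's inequality states that $\|A_1\circ A_2\|\le\|A_1\|\max_j(A_2)_{jj}$ for
$A_2\succeq0$. Hence
\[
\sigma^2\le C\|M\|_{2,\infty}^2\big(\|W\|+\kappa\max_jW_{jj}\big),\qquad
v^2\le C\kappa\|g'\|_\infty^2\|W\| .
\]
Let $\ell=\lceil\log^2p\rceil$. By (\ref{kl}) and Gaussian concentration, the
$L^{2\ell}$ norms of $\|W\|$ and $\max_jW_{jj}$ are $O(\kappa)$ and $O(1)$.
Given column $j$ of $E$, the vector $(Y_{jk})_{k:\Psi_{jk}=0}$ is centered
Gaussian, with covariance $W_{jj}$ times a principal submatrix of $\Psi$. So
the maximum over $j$ of its length has $L^{2\ell}$ norm
$O(\sqrt p+\sqrt{\kappa\ell})=O(\sqrt p)$. The other entries of a row of $M$
contribute at most $2ct\sqrt s\log p$ to its length. Thus $\|M\|_{2,\infty}$
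has $L^{2\ell}$ norm $O(ct\sqrt p)$.

Now (\ref{mp}), (\ref{bbvh}) and H\"older's inequality bound the $L^\ell$ norm
of the left side of (\ref{fluct}) by
$Cct\{\sqrt{\kappa p}+\kappa(\log p)^{5/2}\}=O(ct\sqrt{\kappa p})$. Markov's
inequality gives (\ref{fluct}) with failure probability $e^{-\ell}$.

\emph{Pilot error.} Put $\Gamma=(e^{it\Delta}-J)/t$. Then
\begin{equation}\label{pe}
\varphi(Y+\Delta)-\varphi(Y)=(\Delta-\operatorname{Im}\Gamma)
-\operatorname{Im}\big\{(ce^{itY}-J)\circ\Gamma\big\}.
\end{equation}
By Lemma \ref{pilot}, $\Delta$ has rank at most $2r$ and
$\|\Delta\|_{\max}\prec\omega$. The first term has entries $\prec\omega^3$, so
its norm is $\prec p\omega^3=\omega(s+\sqrt{\kappa p})$.

Choose a basis of maximal volume among the columns of $\Delta$. By Cramer's
rule, $\Delta=\sum_{l\le2r}x_ly_l^\top$ with
$\|x_l\|_\infty\le\|\Delta\|_{\max}$ and $\|y_l\|_\infty\le1$. Therefore
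$\|T\circ\Delta\|\le2r\|\Delta\|_{\max}\|T\|$ for every matrix $T$. Summing the
exponential series gives $\|T\circ\Gamma\|\prec\omega\|T\|$ for all $T$
simultaneously. By (\ref{bias}) and (\ref{fluct}), the norm of (\ref{pe}) is
$\prec\omega(s+c\sqrt{\kappa p})$. This is negligible, because
$\omega\le2p^{-\delta/4}$.

The last sentence of the proposition follows by substituting the value of $t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{edge}]
Put $a=\zeta+\gamma$ and $b=1+\gamma/\zeta$. Then $a=b\zeta$, $a\asymp u$,
$b=O(1)$, and
\begin{equation}\label{ab}
1/b+\gamma/a=1 .
\end{equation}

(i) Let $a_0=a+\eta u/4$, $A_0=a_0I+b\Psi$, and
$\mathcal T=\{\Psi^{1/2}x:x^\top A_0x\le1\}$. Let $g\in\mathbb R^m$ and
$g'\in\mathbb R^p$ be independent standard Gaussian vectors. Compare the
processes $w^\top Gy$ and $\|y\|g^\top w+g'^\top y$, indexed by unit vectors
$w$ and $y\in\mathcal T$. The mean squared increment of the second exceeds that
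of the first by
\[
(\|y\|-\|y'\|)^2+2(1-w^\top w')(\|y\|\|y'\|-y^\top y')\ge0 .
\]
The Sudakov--Fernique and Cauchy--Schwarz inequalities give
\[
\E\sup_{y\in\mathcal T}\frac{\|Gy\|}{\sqrt n}
\le\E\Big(\frac{\|g\|^2}{nb}+\frac{\|\Psi^{1/2}g'\|^2}{na_0}\Big)^{1/2}
\le\Big(\frac1b+\frac{\tr\Psi}{na_0}\Big)^{1/2}\le1
\]
for large $p$, by (\ref{ab}). Since $\mathcal T$ lies in the unit ball,
Gaussian concentration gives $W\preceq(1+\log p/\sqrt n)^2A_0$ w.o.p. Now
$\|A_0\|=O(\kappa)$ and $\kappa/\sqrt n=u\sqrt{\kappa/p}$. Hence
$W\preceq A_0+o(u)I$, which proves (i).

(ii) Let $\chi\in[0,1]$ be a fixed smooth function of
$\lambda_{\min}(A-W)/(\eta u)$ that equals 1 above $1/2$ and 0 below $1/4$. Put
$\cR=\chi\,(A-W)^{-1}$. Then $0\preceq\cR\preceq(C/u)I$, and
$\|W\|\le\|A\|\le C\kappa$ wherever $\chi>0$. The function $\cR$ and its first
derivatives are bounded by powers of $p$, and $\chi=1$ w.o.p. So the cutoff
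changes the identities below by less than any fixed power of $1/p$. We omit
these errors.

Gaussian integration by parts in each row of $E$ gives
\begin{equation}\label{stein}
\E[W\cR]=\frac1n\,\Psi\,\E\big[\{m+\tr(W\cR)\}\cR+\cR W\cR\big].
\end{equation}
For symmetric deterministic $M$, the gradient of $\tr(M\cR)$ with respect to
$G$ has squared length $4n^{-1}\tr(TWT\Psi)$, where $T=\cR M\cR$. Also
$\tr(W\cR)=\tr(A\cR)-p$. The Gaussian Poincar\'e inequality therefore gives,
for unit vectors $y,y'$,
\begin{equation}\label{var}
\operatorname{Var}\tr(W\cR)\le\frac{C\kappa^3p}{nu^4}=\frac{C\kappa^2}{u^2},
\qquad
\operatorname{Var}(y^\top\cR y')\le\frac{C\kappa^2}{nu^4}=o(u^{-2}).
\end{equation}
Put $\beta=\{m+\E\tr(W\cR)\}/n\ge1/2$. Combining $(A-W)\cR=I$ with
(\ref{stein}) and (\ref{var}),
\begin{equation}\label{dyson}
(A-\beta\Psi)\,\E\cR=I+\Psi\mathcal E,\qquad
\|\mathcal E\|\le\frac{C\kappa}{nu^2}=\frac Cp .
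\end{equation}
Taking traces gives $n\beta-m=\beta\tr(\Psi\,\E\cR)+O(1)$, that is,
\begin{equation}\label{sc}
1-1/\beta=n^{-1}\tr(\Psi\,\E\cR)+O(1/n).
\end{equation}

Suppose that $d=b-\beta>0$, so that $A-\beta\Psi=(a+\eta u)I+d\Psi$. By
(\ref{dyson}),
\[
\tr(\Psi\,\E\cR)=\tr\{\Psi(A-\beta\Psi)^{-1}\}+O(\kappa/u).
\]
Use $1/(a+x)\ge1/a-x/a^2$ and $\tr\Psi=(1+o(1))p$. The right side of
(\ref{sc}) is then at least
\[
\frac\gamma a-\frac{\eta u\gamma+df^2}{a^2}-o\Big(\frac\gamma u\Big).
\]
By convexity and (\ref{ab}), the left side is at most
$1-1/b-d/b^2=\gamma/a-d\zeta^2/a^2$. Therefore
\[
d(\zeta^2-f^2)\le(\eta+o(1))u\gamma .
\]
Since $\zeta^2-f^2\ge\ep^2u^2/9$ and $\gamma\kappa=u^2$, we obtain
$d\|\Psi\|\le10\eta u/\ep^2$ for large $p$.

Whatever the sign of $d$, we thus have $A-\beta\Psi\preceq\bar aI$ with
$\bar a=a+11\eta u/\ep^2$. Let $y$ be a unit eigenvector of $\E\cR$ with
eigenvalue $\lambda\ge0$. Then (\ref{dyson}) gives
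$\lambda\,y^\top(A-\beta\Psi)y=1+o(1)$, so $\lambda\ge(1-o(1))/\bar a$. The
second bound in (\ref{var}) and Chebyshev's inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Given the subsample, $\zeta=f+\ep u/2+o(u)$ is deterministic. Put
$\eta=\ep^3/100$. Let $A_\eta$ be the matrix of Proposition \ref{edge}, and let
$\hat A$ be the same matrix with $\hat\Psi$ in place of $\Psi$. Then $\hat r$
is the number of positive eigenvalues of $BB^\top+W-\hat A$. By Proposition
\ref{sine}, $\|\hat A-A_\eta\|=o(u)$ w.o.p.

Part (i) of Proposition \ref{edge} shows that $W-\hat A\preceq0$ w.o.p. Hence
$\hat r\le r$.

Also $\hat A\preceq A_{2\eta}$ and $A_{2\eta}-W$ is positive definite, w.o.p.
So $\hat r$ is at least the number of eigenvalues of
$B^\top(A_{2\eta}-W)^{-1}B$ that exceed one. As $B$ is independent of $W$, part
(ii) applies to an orthonormal basis of its column space. With Lemma
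\ref{split}, the $k$th of these eigenvalues is at least
\[
\frac{(1-o(1))(\theta_k+\gamma)}{\zeta+\gamma+24\eta u/\ep^2}
\ge\frac{(1-o(1))(\theta_k+\gamma)}{f+\gamma+3\ep u/4}
\]
with probability tending to one. This exceeds one when $\theta_k\ge f+\ep u$,
because $f+\gamma=O(u)$. The remaining margin absorbs the factors $1+o(1)$
introduced by (\ref{conv}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}, upper bound]
Run Steps 1--3 of Algorithm \ref{alg2}. Put $\tilde\Psi=0$ if the minimum in
$\theta_*$ equals $\kappa$, and $\tilde\Psi=\hat\Psi$ otherwise. By (\ref{kl})
and Proposition \ref{sine}, w.o.p.\ $\|W-\tilde\Psi\|\le C_1\theta_*$, where
$C_1$ depends only on $\delta$. Count the eigenvalues of
$S-\tilde\Psi=BB^\top+(W-\tilde\Psi)$ that exceed $C_1\theta_*$. By Weyl's
inequality and Lemma \ref{split}, w.o.p.\ the count lies between
$r(3C_1\theta_*)$ and $r$.
\end{proof}

\section{Proofs of the lower bounds}

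\begin{proof}[Proof of Theorem \ref{lower}]
Let $\Psi=\sum_l\psi_le_le_l^\top$ be a spectral decomposition. Put
$F=\|\Psi\|_F$ and $\theta=(1-\ep)F/\sqrt n$. With independent fair signs
$\sigma_l$, take the loading
\[
\lambda=\sqrt\theta\,F^{-1}\sum_l\sigma_l\psi_le_l .
\]
Then $\|\lambda\|^2=\theta$. Each $\lambda_j/\sqrt\theta$ is a Rademacher sum
with variance $(\Psi^2)_{jj}/F^2\le\kappa/F^2\le1/(\ep p)$. So \ref{a3} holds
w.o.p.

Let $\mathcal L_{z,\lambda}$ be the likelihood ratio of $z\lambda^\top+E$ to
$E$. It exists because $\lambda$ is in the range of $\Psi$. Under $r=0$,
\[
\E[\mathcal L_{z,\lambda}\mathcal L_{z',\lambda'}]=\exp(Tz^\top z'),\qquad
T=\theta F^{-2}\sum_l\sigma_l\sigma_l'\psi_l .
\]
Let $\mathcal L$ be the average of
$\mathcal L_{z,\lambda}\mathbf 1\{\|z\|^2\le(1+\ep)n\}$ over $\lambda$ and
$z\sim N(0,I_n)$. Dropping the restriction on $z'$ and integrating it out,
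\[
\E\mathcal L^2\le\E e^{(1+\ep)nT^2/2}
\le\{1-(1+\ep)n\theta^2/F^2\}^{-1/2}\le\ep^{-1/2}.
\]
Here we used that the even moments of a Rademacher sum are at most those of a
normal variable with the same variance. By Cauchy--Schwarz, the rejection
probability averaged over $\lambda$ is at most $\ep^{-1/4}\alpha^{1/2}+o(1)$.
Some loading satisfying \ref{a3} therefore obeys the same bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{exact}]
Attainability follows from Theorem \ref{upper}, as $\|\Psi\|_F/\sqrt n\le u$.
For the converse, let $\Psi$ consist of $\lfloor p/\kappa\rfloor$ diagonal
blocks of ones, each of size $\kappa$, and an identity block. Then
$\|\Psi\|_F^2=(1-o(1))\kappa p$. Apply Theorem \ref{lower}, with $\ep/2$, to
the test $\mathbf 1\{\hat r\ge1\}$. If its level tends to zero, so does its
power at some model with $\theta_1\ge(1-\ep)u$. This contradicts
(\ref{sandwich}). The converse does not use $s=o(\sqrt{\kappa p})$. Finally,
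$\kappa=s$ gives $\rho\le p^{-\delta/2}\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{compare}]
Put $T_x=\Sigma^{-1/2}x\Sigma^{-1/2}/\sqrt n$, so that $\|T_x\|<1/4$. Let
$z_1,\dots,z_n$ be independent standard complex Gaussian vectors in
$\mathbb C^q$. Evaluating both Gaussian integrals gives
\[
\int\frac{dP_x}{dP_0}\frac{dP_{x'}}{dP_0}\,dP_0
=\det(I-T_xT_{x'})^{-n/2}
=\E\exp\Big\{\frac12\sum_i(z_i^\top T_xz_i+\bar z_i^\top T_{x'}\bar z_i)\Big\}.
\]
By Cauchy--Schwarz, it suffices to bound the integral of this kernel against
$\sm\otimes\sm$. Expand the exponential and apply Wick's formula. The integral
becomes
\[
\sum_{d\ge0}\ \sum_{\pi\in\mathfrak S_{2d}}w_\pi\langle M_d,\pi M_d\rangle,
\qquad M_d=\int T_x^{\otimes d}\,\sm(dx)\in(\mathbb R^q)^{\otimes2d}.
\]
Here $\pi$ permutes the tensor factors. The weight $w_\pi$ is $4^{-d}(d!)^{-2}$
times the number of assignments of sample indices compatible with the pairing
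$\pi$. It is nonnegative and does not depend on $q$.

Applying the same expansion to scalars shows that $\sum_\pi w_\pi$ is the
coefficient of $y^d$ in $(1-y)^{-n/2}$. This coefficient is
$\E(n\xi/2)^d/d!$. Since $\|\Sigma^{-1}\|\le2$ and
$\tr(xx')=2\langle x,x'\rangle$,
\[
\langle M_d,\pi M_d\rangle\le\|M_d\|^2
\le\Big(\frac8n\Big)^d\iint\langle x,x'\rangle^d\,\sm(dx)\,\sm(dx').
\]
Summing over $d$ proves the lemma. The series converges absolutely by the
condition on the support of $\sm$.
\end{proof}

The next lemma constructs a concealed component when $\kappa=2$.

\begin{lemma}\label{hide}
There are constants $c>0$ and $\varrho_0=\varrho_0(\delta)$ with the following
property. Let $q\to\infty$, and suppose that
\[
\varrho\ge\varrho_0,\qquad \tau:=\varrho/\sqrt q\le q^{-\delta/2},\qquad
n\ge q\varrho^2/\log\varrho .
\]
Consider models (\ref{model}) with $q$ variables, $D=(1+o(1))I$,
$\|\Psi\|\le2$, and at most $\varrho\sqrt q$ nonzero entries in each row of
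$\Psi$. Under the null hypothesis, $r=0$. Under the alternative, $r=1$, the
loadings have equal magnitudes, and
$\theta_1\ge c\varrho\sqrt{q/(n\log\varrho)}$. Then the two maximal error
probabilities of any test sum to at least $1/2-o(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: matching moments.} Put $K=\lceil8\log\varrho\rceil$,
$R=c_0\sqrt K$ and $\mu=c_0\tau R/K$, where $c_0$ is a small absolute constant.
Let $h$ be a polynomial of degree at most $K$ with $|h|\le1$ on $[-R,R]$.
Bernstein's inequality for polynomials gives $|h'|\le CK/R$ and
$|h''|\le CK^2/R^2$ on $[-R/2,R/2]$. By the Hahn--Banach theorem, there are
signed measures $\nu_0,\nu_1$ on $[-R,R]$ such that, for all polynomials of
degree at most $K$,
\[
\int h\,d\nu_0=\frac{h(\mu)+h(-\mu)}2-h(0),\qquad
\int h\,d\nu_1=\frac{h(\mu)-h(-\mu)}2 .
\]
Their total variations are at most $\tau^2/8$ and $\tau/8$. By symmetrizing, we
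may take $\nu_0$ even and $\nu_1$ odd. For $\sigma=\pm1$, the signed measure
\[
\sm_\sigma=\delta_{\sigma\mu}-\delta_0-\nu_0-\sigma\nu_1
\]
has vanishing moments of orders $0,\dots,K$.

Choose $w\in[1-\tau/4,1]$ so that $w(\delta_0+|\nu_0|+|\nu_1|)$ has mass one.
For $z\in[0,1]$, add $zw\,\sm_\sigma$ to it. This gives the centered
probability measure
\[
\Pi_{\sigma,z}=w\{(1-z)\delta_0+z\delta_{\sigma\mu}\}
+w\{|\nu_0|+|\nu_1|-z\nu_0-z\sigma\nu_1\}.
\]
Call a draw \emph{ordinary} if it comes from the first part. This has
probability $w$.

\emph{Step 2: the priors.} Draw $v$ uniformly from $\{\pm1\}^q$. For each of
the $N=\binom q2$ pairs $e=\{j,k\}$, put $v_e=v_jv_k$ and draw
$a_e\sim\Pi_{v_e,z}$ independently. Set $\Sigma=I+a/\sqrt n$.

We have $|a_e|\le R$ and $\PP(|a_e|>\tau R)\le\tau$. Hence
$\E\exp\{a_e^2\log(1/\tau)/R^2\}\le3$, and $a_e$ is sub-Gaussian with variance
proxy $CR^2/\log(1/\tau)$. A $1/4$-net of the unit sphere gives, for all $v$
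and $z$,
\begin{equation}\label{bad}
\PP(\|a\|>\sqrt n/4)\le2\cdot9^q\exp\{-c'n\log(1/\tau)/R^2\}\le q^{-4q}.
\end{equation}
The last step holds for large $\varrho_0$, because
$n/R^2\ge c''q\varrho^2/\log^2\varrho$. For the same reason we may assume that
\begin{equation}\label{small}
4qR^2\le n/400,\qquad (3\varrho^2)^q\le \exp(n/100).
\end{equation}

By Chernoff's bound, with probability tending to one each row has at most
$\tau q/2$ entries that are not ordinary. At $z=0$ the ordinary entries vanish.
So $\Sigma$ belongs to the null hypothesis with probability tending to one.

At $z=1$ the ordinary entries equal $\mu v_jv_k$. Then
$\Sigma-\mu vv^\top/\sqrt n$ is sparse, with constant diagonal $1-\mu/\sqrt n$.
Moreover,
\[
\mu q/\sqrt n=c_0^2\varrho\sqrt{q/(nK)}\le1/4 .
\]
By (\ref{bad}), the eigenvalues of this sparse matrix lie in $[1/2,5/4]$. So
$\Sigma$ belongs to the alternative with probability tending to one.

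Fix a test. Let $g(a)$ be its rejection probability under $\Sigma$, with $g=0$
if $\Sigma$ is not positive semidefinite. Let $\Phi(z)$ be the prior mean of
$g$. It remains to show that $|\Phi(1)-\Phi(0)|\le1/2$.

\emph{Step 3: a Taylor expansion.} The function $\Phi$ is a polynomial, so for
some $z\in[0,1]$,
\begin{equation}\label{taylor}
\Phi(1)-\Phi(0)=\sum_{k=1}^{q-1}\frac{\Phi^{(k)}(0)}{k!}
+\frac{\Phi^{(q)}(z)}{q!}.
\end{equation}
Differentiating replaces a factor $\Pi_{v_e,z}$ by $w\,\sm_{v_e}$, and $w$ is
the probability that $e$ is ordinary. Consequently,
\[
\frac{\Phi^{(k)}(z)}{k!}=\E\int g(a+x)\,\sm^{(k)}(dx),\qquad
\sm^{(k)}=\sum_H\ \bigotimes_{e\in H}\tilde\sm_e\otimes
\bigotimes_{e\notin H}\delta_0 .
\]
The expectation is over the prior at $z$. The sum is over sets $H$ of $k$
ordinary pairs, and $\tilde\sm_e$ is $\sm_{v_e}$ translated by $-a_e$.

The total variations of $\sm^{(1)},\dots,\sm^{(q)}$ sum to at most
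$\sum_{k\le q}(3N)^k\le q^{3q}$. So the event in (\ref{bad}) contributes $o(1)$
to (\ref{taylor}). Outside that event, Lemma \ref{compare} applies, by
(\ref{small}).

At $z=0$, the matrix $a$ and the set of ordinary pairs are independent of $v$.
For the sum in (\ref{taylor}) we may therefore average over $v$ first, and
apply Lemma \ref{compare} to
\[
\bar\sm=\E_v\sum_{k=1}^{q-1}\sm^{(k)}.
\]
For the remainder we apply it to $\sm^{(q)}$, with $v$ fixed.

\emph{Step 4: second moments.} The inner product that defines $\|\cdot\|_y$
factorizes over coordinates. For two measures on the line with moments
$m_d,m_d'$, it equals $\sum_dy^dm_dm_d'/d!$. Each $\tilde\sm_e$ has mass zero,
so it is orthogonal to $\delta_0$. Hence terms with different sets $H$ are
orthogonal.

Put $\Upsilon(y)=\sum_{d>K}(4yR^2)^d/d!$. The $d$th moment of $\tilde\sm_e$
vanishes for $d\le K$, and is at most $\tau(2R)^d$ in magnitude otherwise. The
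even moments of $\sm_\sigma$ do not depend on $\sigma$ and are at most
$\tau^2R^d$ in magnitude. Its odd moments are proportional to $\sigma$. Thus
\[
\|\tilde\sm_e\|_y^2\le\tau^2\Upsilon(y),\qquad
\langle\sm_\sigma,\sm_{\sigma'}\rangle_y=b_0+\sigma\sigma'b_1,
\]
where $0\le b_0\le\tau^4\Upsilon(y)$ and $0\le b_1\le\tau^2\Upsilon(y)$.

First let $y=4\xi\le8$. For small $c_0$ we have
$\Upsilon(y)\le\exp(-K)\le\varrho^{-8}$. Then
\[
\|\sm^{(q)}\|_y^2\le\binom Nq(\tau^2\varrho^{-8})^q\le(2\varrho^{-6})^q=o(1).
\]
For $\bar\sm$, let $v'$ be an independent copy of $v$. Each set $H$ contributes
$\E\prod_{e\in H}(b_0+v_ev_e'b_1)\ge0$, so we may extend the sum to all
nonempty sets of pairs. Since $Nb_0\le\varrho^{-4}$ and
$qb_1\le\varrho^{-6}$,
\begin{align*}
1+\|\bar\sm\|_y^2&\le\E\prod_e(1+b_0+v_ev_e'b_1)
\le\exp(Nb_0)\,\E\exp\{b_1(v^\top v')^2/2\}\\
&\le\exp(\varrho^{-4})(1-\varrho^{-6})^{-1/2}.
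\end{align*}

Now let $\xi>2$. We have $\Upsilon(4\xi)\le\exp(16\xi R^2)$ and
$N\tau^2\le q\varrho^2$. By (\ref{small}), both squared norms are at most
\[
\sum_{k\le q}\frac{\{q\varrho^2\exp(16\xi R^2)\}^k}{k!}
\le\{3\varrho^2\exp(16\xi R^2)\}^q\le\exp\{n(1+\xi)/100\}.
\]
Since $\E\exp(n\xi/4)=2^{n/2}$, the expectation of the last expression over
$\{\xi>2\}$ is at most $2^{n/2}\exp(-0.47n)=o(1)$.

Lemma \ref{compare} and (\ref{taylor}) now give
$|\Phi(1)-\Phi(0)|\le C\varrho^{-2}+o(1)$. This is at most $1/2$ when
$\varrho_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}, lower bound]
Put $k=\lfloor\kappa/2\rfloor$ and $q=\lfloor p/k\rfloor$, so that
$q\to\infty$. Consider the numbers $\varrho$ with
\[
\varrho_0\le\varrho\le\rho,\qquad \varrho^2/\log\varrho\le n/q .
\]
Note that $u\sqrt{n/q}\asymp\kappa$. By passing to a subsequence, we may assume
that such a number exists either for every $p$ or for none.

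If none exists, then $\rho=O(1)$ or $\kappa=O(u)$, with constants depending
only on $\delta$. Thus $\theta_*=O(u)$, and the converse in Corollary
\ref{exact} suffices.

Otherwise take the largest such $\varrho$. Since
$\varrho/\sqrt q\le Cs/p\le q^{-\delta/2}$ for large $p$, Lemma \ref{hide}
applies. Repeat each of its $q$ variables $k$ times, and add $p-kq$ independent
standard normal variables. This adds no information about which hypothesis
holds.

The new error correlation matrix has norm at most $2k\le\kappa$. It has at most
$k\varrho\sqrt q\le s$ nonzero entries per row. The loading has leverage at
most $2/p$. So both hypotheses lie in $\mathcal P(s,\kappa)$. The strength is
multiplied by $k$, and is therefore at least
\[
ck\varrho\sqrt{\frac q{n\log\varrho}}\asymp\frac{u\varrho}{\sqrt{\log\varrho}}
\asymp\min\Big\{\kappa,\frac{u\rho}{\sqrt{\log\rho}}\Big\}\asymp\theta_* .
\]
If this strength were attainable, both error probabilities of the test
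$\mathbf 1\{\hat r\ge1\}$ would tend to zero. This contradicts Lemma
\ref{hide}.
\end{proof}

\end{document}
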